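\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\ulp}{\operatorname{ulp}}

\title{Optimal error bounds for stochastic rounding\\ with few random bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
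Stochastic rounding (SR) reduces the error of many length-$n$ computations from $\OO(nu)$ to $\OO(\sqrt n\,u)$, where $u$ is the unit roundoff. Existing analyses need about $\frac12\log_2n$ random bits per operation to reach this accuracy. We determine how many are needed when the number format and the rounding rule may be redesigned, at the cost of a constant number of extra storage bits. We assume that there is no underflow or overflow and that $\sqrt n\,u\ln^3n$ is small. We construct a format, one bit wider than the standard one, and a stateless rounding mode that needs only $3\log_2\ln n+\OO(1)$ random bits. This mode occasionally errs by $\OO(\log n)$ units in the last place, yet it gives $\OO(\sqrt n\,u)$ probabilistic bounds for sums, inner products, and nonexpansive iterations. When the addends may depend on the current state of the computation, no accumulator of comparable size can save more than $\OO(1)$ further random bits. For this problem we find the minimax error, up to constant factors, for every number of random bits, provided that this error is below a small multiple of $1/\ln^3n$. Two further results show why the qualifications are needed. A faithful, time-independent rounding rule requires $\frac12\log_2n-\OO(1)$ random bits, even if it also extracts bits from its operands. If the addends are fixed in advance, a special-purpose accumulator requires only one.

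\paragraph{MSC classification} 65G50, 68W20, 60G42.

\section{Introduction}

The exact result of an arithmetic operation seldom belongs to the format in which it must be stored. \emph{Stochastic rounding} (SR) replaces it by one of its two neighbors in the format, chosen at random so that the error has mean zero. Errors then tend to cancel, and small addends are not systematically lost in long sums~\cite{croci}.

These properties have made SR a common tool in low-precision training~\cite{gupta}, and several processors now support it~\cite{survey}. A typical instruction takes an operand and a random word of fixed length. Supplying these words has a cost, which on some accelerators can cancel the speed gained by lowering the precision~\cite{wang}.

The theory was first developed for ideal SR, which may use arbitrarily many random bits. Connolly, Higham, and Mary~\cite{chm} showed that its errors are mean independent. Martingale and variance arguments then give bounds of order $\sqrt n\,u$ for chains of $n$ operations with unit roundoff $u$~\cite{variance}.

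El Arar, Fasi, Filip, and Mikaitis~\cite{source} analyzed \emph{limited-precision} SR, which uses $r$ random bits per operation. For sums and inner products they obtained bounds proportional to $\sqrt n\,u+2^{-r}nu$, and they proposed the rule $r\approx\frac12\log_2n$. They later extended the analysis to Horner's algorithm and pairwise summation, and suggested that the rule applies to computation chains in general~\cite{horner}. Fitzgibbon and Felix~\cite{ff} showed how to remove the bias on average over the inputs, but the worst-case bias remains of order $2^{-r}u$. Other designs take random-looking bits from the data~\cite{yuan}. The survey~\cite{survey} lists both the minimum number of random bits and the effect of data-derived bits among its open problems.

These works study particular operators. They leave open whether the term $2^{-r}nu$ is an unavoidable cost of having only $r$ random bits. We show that it is unavoidable for faithful rounding, but that in general exponentially fewer bits suffice. The optimal error is $\Lambda\sqrt n\,u$, up to constant factors and in the settings described below, where
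\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda(n,r)=1+\sqrt{\frac{\mu^3}{2^r}}\;n^{1/(2\mu)},
\qquad \mu=\min\{2^r,\ln n\}.
\end{equation}
This factor is bounded precisely when $r\ge3\log_2\ln n-\OO(1)$. Our contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:tagged}, we add one flag bit to the floating-point format and define \emph{tagged SR}. With suitable parameters, its mean square error is $\OO(u^2)$ and its bias is doubly exponentially small in $r$. It does not always return a neighbor of its argument.
\item In Section~\ref{sec:algorithms}, we prove bounds of order $\Lambda\sqrt n\,u$, whenever this quantity is small, for sums, inner products, and nonexpansive iterations such as convex gradient descent.
\item In Section~\ref{sec:lower}, we prove matching lower bounds. One covers all rounding modes with relative error at most $1/2$ into formats of comparable size. Another covers all accumulators of comparable size, when the addends may depend on the current state and $\Lambda\sqrt n\,u\ln^3n$ is small. We also show that the rule of~\cite{source} is optimal among faithful, time-independent rules, including those with data-derived bits.
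\item In Section~\ref{sec:onebit}, we give a special-purpose accumulator that attains the $\OO(\sqrt n\,u)$ bound with one random bit per addition, if the addends are fixed in advance.
\item In Section~\ref{sec:analysis}, we combine the bounds and describe the resulting regimes.
\end{itemize}

Several ingredients have precedents. Quantizers with more than two possible outputs occur in dithering~\cite{gray}. Choosing the values of stored symbols so as to remove bias is an idea found in approximate counting~\cite{morris} and in private compression~\cite{cgr}. Knuth and Yao~\cite{ky} showed that any biased coin can be simulated with two fair bits on average, although the number of bits read is unbounded. As in~\cite{source}, our $r$ is a fixed budget for each operation.

\section{Notation and definitions}\label{sec:notation}

Throughout, $n\ge3$, $r\ge0$, and $K=2^r$. The letters $c$ and $C$ denote positive absolute constants, which may change between statements. In hypotheses, $c$ is sufficiently small and $C$ sufficiently large. A subscript indicates dependence on a parameter. Since $e^{x/2}\ge\frac12x^{3/2}$ for $x\geq 0$, definition~\eqref{eq:Lambda} gives
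\begin{equation}\label{eq:Lambda-facts}
\Lambda\ge\tfrac12\sqrt{\ln^3n/K}\quad\text{for all }K,
\qquad
\Lambda=1+\sqrt{e\ln^3n/K}\quad\text{for }K\ge\ln n.
\end{equation}

\subsection{Probability}

We write $|\cdot|$ for absolute value, Euclidean norm, and Lebesgue measure. For a random variable or vector $X$ we put $\|X\|=\EE(|X|^2)^{1/2}$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\PP\bigl(|X|\le\|X\|/\sqrt\lambda\bigr)\ge1-\lambda,\qquad0<\lambda<1.
\end{equation}

\begin{lemma}[Doob's and Freedman's~\cite{freedman} inequalities]\label{lem:mart}
Let $\MM_0=0,\MM_1,\dots,\MM_n$ be a real square-integrable martingale. Then $\|\max_k|\MM_k|\|\le2\|\MM_n\|$. If its increments are at most $d$ in magnitude and their conditional variances sum to at most $\nu$, then
\[
|\MM_n|\le\sqrt{2\nu\ln(2/\lambda)}+\tfrac23d\ln(2/\lambda)
\]
with probability at least $1-\lambda$.
\end{lemma}

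\subsection{Floating-point arithmetic}

Let $\F$ be the set of binary floating-point numbers with precision $p$ and unbounded exponent, including zero, and let $u=2^{1-p}$. A \emph{binade} is an interval $[2^e,2^{e+1})$ with $e\in\ZZ$. If $|x|$ lies in this binade, then $\ulp(x)=2^eu\le|x|u$. Each positive $x\in\F$ equals $j\ulp(x)$ for an integer \emph{significand} $j$ with $2^{p-1}\le j<2^p$.

A \emph{format} is any countable set $\G\subset\RR$. Its \emph{size} is the number of its elements in $[\frac12,4)$. Thus $\F$ has size $3/u$, and allowing size $\OO(1/u)$ amounts to allowing a constant number of extra bits. The letter $M\ge1$ always denotes an upper bound on a size.

\subsection{Stochastic rounding}

\begin{definition}[Rounding mode]
An \emph{$r$-bit rounding mode} into $\G$ is a Borel map $R:\RR\times\{1,\dots,K\}\to\G$. The numbers $R(x,1),\dots,R(x,K)$, which need not be distinct, are the \emph{candidates} for $x$. We write $R(x)=R(x,b)$, where the \emph{random word} $b$ is uniform and is drawn independently for each operation. The mode has \emph{profile} $(\beta,\sigma,\omega)$ if, for all $x$ and $b$,
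\[
|\EE R(x)-x|\le\beta|x|,\qquad\|R(x)-x\|\le\sigma|x|,\qquad|R(x,b)-x|\le\omega|x|.
\]
\end{definition}

The operator $\SR_{p,r}$ of~\cite{source} is an $r$-bit rounding mode into $\F$ with profile $(2^{-r}u,u,u)$. Ideal SR satisfies the same inequalities with $(0,u/2,u)$. For summation we also consider a much more general kind of device.

\begin{definition}[Accumulator]
An \emph{$r$-bit accumulator} consists of a countable set $\Sigma$ of states, a value map $v:\Sigma\to\RR$, an initial state $x_0$ with $v(x_0)=0$, and Borel maps $F_k:\Sigma\times\RR\times\{1,\dots,K\}\to\Sigma$. Given addends $a_k$ and independent random words $b_k$, we put
\[
x_k=F_k(x_{k-1},a_k,b_k),\qquad\widehat s_k=v(x_k),\qquad s_k=a_1+\dots+a_k.
\]
Its \emph{size} is the number of states with value in $[\frac12,4)$.
\end{definition}

Every rounding mode defines an accumulator through $\widehat s_k=R(\widehat s_{k-1}+a_k)$. A general accumulator may also inspect its operands separately, keep auxiliary bits, and change its rule at every step.

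\section{Properties of tagged stochastic rounding}\label{sec:tagged}

The mean of $K$ candidates from one binade of $\F$ is a multiple of $1/K$ units in the last place. To reduce the worst-case bias below order $u/K$, we therefore change the format.

A simple example shows the mechanism. Work inside a binade, in units in the last place, and let a flag bit add $1/K$ to the integer significand. Write
\[
x=j+c_1/K+c_2/K^2+\eta,\qquad c_1,c_2\in\{0,\dots,K-1\},\quad0\le\eta<K^{-2},
\]
and set
\begin{equation}\label{eq:example}
R(x,b)=j+\mathbf 1_{b\le c_1}+K^{-1}\mathbf 1_{b\le c_2}.
\end{equation}
The mean is $x-\eta$, so the same random word now accounts for $2r$ trailing bits. To account for many more, we let the weight of the flag depend on the significand. Nearby numbers then offer different weights, and a few candidates can be spent on collecting the weights we need.

\begin{definition}[Tagged format]
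Let $L,B,T$ be positive integers with $Q=BT\ge2$, and let $N=2BL$. List the \emph{tags}
\[
dQ^{-i},\qquad1\le d\le2B,\quad1\le i\le L,
\]
with repetitions, as $t_0,\dots,t_{N-1}$. The \emph{tagged format} $\G$ consists of $\F$ and the numbers
\[
\pm\bigl(j+t_{(j/2)\bmod N}\bigr)\ulp(y),
\]
where $y=j\ulp(y)$ ranges over the positive elements of $\F$ with even significand $j$.
\end{definition}

An element of $\G$ can be stored as an element of $\F$ and one flag bit. All tags lie in $(0,2]$, so for $p\geq 2$ the size of $\G$ is at most $4.5/u$.

\begin{theorem}\label{thm:tagged}
Let $W=18BL$, and assume that $LT\le K-1$ and $Wu\le1/4$. There is an explicit $r$-bit rounding mode into the tagged format, which we call \emph{tagged SR}, that fixes every element of $\G$ and has the profile
\[
\beta=\frac{2u}{K(BT)^L},\qquad
\sigma=u\sqrt{\frac14+\frac{3LTW^2}{K}},\qquad
\omega=Wu.
\]
\end{theorem}

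\begin{proof}
We set $R(x,b)=x$ for $x\in\G$ and $R(-x,b)=-R(x,b)$. It remains to treat $x>0$ with $x\notin\G$. Let $h=\ulp(x)$ and $\Omega=[x-Wh,x+Wh]$. Since $Wh\le x/4$, the interval $\Omega$ meets at most two binades. Let $H\in\{h,2h\}$ be the largest value of $\ulp$ on $\Omega$. Then $\Omega\cap H\ZZ\subset\F$. Put $P=4NH$, and note that $P+H\le Wh$.

We first show that every weight is available near $x$.
\begin{quote}
$(*)$ If $I\subset\Omega$ is a half-open interval of length $P$, and if $0\le d\le B$ and $1\le i\le L$ are integers, then some $y\in I\cap H\ZZ$ satisfies $y+dQ^{-i}H\in\G$.
\end{quote}
This is clear for $d=0$. Otherwise, $I$ has a half-open subinterval of length $2NH$ inside one binade, whose unit in the last place is $h'\in\{H/2,H\}$. This subinterval contains $N$ consecutive even multiples of $h'$. They all belong to $H\ZZ$, and one of them carries the tag $(dH/h')Q^{-i}$. This proves $(*)$.

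Let $m=LT$ and $K'=K-m-1\ge0$. We choose three kinds of candidates.

\emph{Ordinary candidates.} Let $q$ be the fractional part of $x/h$. We take $K'$ candidates, of which $\lfloor K'q\rfloor$ equal the upper neighbor of $x$ in $\F$ and the others equal the lower neighbor. If $\varphi$ is the fractional part of $K'q$, their sum is $K'x-\varphi h$. Their squared distances to $x$ add up to
\begin{equation}\label{eq:ordinary}
h^2\bigl(K'q(1-q)+\varphi(2q-1)\bigr)\le h^2(K/4+1).
\end{equation}

\emph{Correcting candidates.} The other $m+1$ candidates should sum to $(m+1)x+\varphi h$. Expand this number in base $Q$:
\[
\frac{(m+1)x+\varphi h}{H}=j+\sum_{i=1}^LD_iQ^{-i}+\eta,
\]
where $j\in\ZZ$, $D_i\in\{0,\dots,Q-1\}$, and $0\le\eta<Q^{-L}$. Each $D_i$ is a sum of $T$ integers between $0$ and $B$. Hence $\sum_iD_iQ^{-i}=\alpha_1+\dots+\alpha_m$, where each $\alpha_l$ has the form $dQ^{-i}$ allowed in $(*)$.

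For $l=1,\dots,m$ in turn, use $(*)$ to choose the least $y_l\in I\cap H\ZZ$ such that $y_l+\alpha_lH\in\G$. Here we take $I=[x,x+P)$ if $\sum_{1\le k<l}(y_k-x)\le0$, and $I=[x-P,x)$ otherwise. By induction, all partial sums of the differences $y_l-x$ lie in $[-P,P]$. The correcting candidates are the numbers $y_l+\alpha_lH$. Each is within $P+H$ of $x$.

\emph{Balancing candidate.} The last candidate is $y_0=jH-\sum_{l=1}^my_l\in H\ZZ$. Since $|jH-(m+1)x|\le H$, we have $|y_0-x|\le P+H$. Thus $y_0\in\Omega\cap H\ZZ\subset\F$.

The $K$ candidates sum to $Kx-\eta H$, so the bias is at most $2hQ^{-L}/K$. All of them lie within $Wh$ of $x$. By~\eqref{eq:ordinary}, the mean square error is at most
\[
h^2\,\frac{K/4+1+(m+1)W^2}{K}\le h^2\Bigl(\frac14+\frac{3mW^2}{K}\Bigr).
\]
The result follows from $h\le xu$.
\end{proof}

\begin{remark}
Suppose that $18\le K^{1/3}\le1/(8u)$. The choice $B=2$, $T=1$, $L=\lfloor K^{1/3}/18\rfloor$ gives
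\[
\sigma\le u,\qquad\beta\le u\,2^{-2^{r/3}/18}.
\]
The cube root appears because $L$ candidates, each of probability $1/K$ and at distance $\OO(Lu)$, contribute $\OO(L^3u^2/K)$ to the variance.
\end{remark}

As we will see, the accuracy of a chain of $n$ operations is governed by $\sigma+\sqrt n\,\beta$. We now choose the parameters to make this quantity small.

\begin{theorem}\label{thm:parameters}
In each of the following cases there is an $r$-bit rounding mode, into a format $\G\supset\F$ of size at most $4.5/u$, with $\omega\le1/4$ and with the stated properties.
\begin{enumerate}
\item[(a)] If $\Lambda\sqrt n\,u\le c$, then $\sigma+\sqrt n\,\beta\le C\Lambda u$.
\item[(b)] If $0<\varepsilon\le1$, $2^r\ge C\varepsilon^{-1}\ln^3n$, and $u\ln n\le c$, then $\sigma+\sqrt n\,\beta\le(1+\varepsilon)u/2$ and $\omega\le72u\ln n$.
\item[(c)] If $18\le w\le1/(4u)$ and $r\ge3\log_2w+18(\log_2n)/w+1$, then $\sigma+\sqrt n\,\beta\le2u$ and $\omega\le wu$.
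\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell=\lceil\frac12\log_2n\rceil$, so that $\frac12\ln n\le\ell\le2\ln n$.

If $K>\ell$, take $(L,B,T)=(\ell,2,1)$ in Theorem~\ref{thm:tagged}. Then
\[
W=36\ell,\qquad\sqrt n\,\beta\le2u/K,\qquad\sigma^2=u^2\bigl(\tfrac14+3888\,\ell^3/K\bigr).
\]
This proves (b). It also proves (a) for such $K$, because $\ell\le2\mu$.

If $2\le K\le\ell$, take $L=K-1$, $T=1$, and $B=\lceil n^{1/(2K)}\rceil\ge2$. Since $\sqrt n\le B^K$, we have $\sqrt n\,\beta\le2Bu$ and $\sigma\le CBKu$. Moreover, $\mu\le K\le2\mu$ implies $BK\le C\Lambda$. In both ranges of $K$ we have $W\le C\Lambda\sqrt n$, so the hypothesis of (a) ensures that $Wu\le1/4$. If $K=1$, then $\Lambda=1+\sqrt n$, and rounding to nearest in $\F$ suffices. This completes (a).

For (c), take $B=1$, $L=\lfloor w/18\rfloor\ge w/36$, and $T=\lceil n^{1/(2L)}\rceil\ge2$. Then $W\le w$ and $4LTW^2\le2w^3n^{18/w}\le K$. Hence $\sigma\le u$ and $\sqrt n\,\beta\le2u/K\le u$.
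\end{proof}

\section{Error analysis of algorithms with tagged SR}\label{sec:algorithms}

In this section $R$ is any rounding mode with profile $(\beta,\sigma,\omega)$. We put
\[
\tau=\sqrt n\,\sigma+n\beta
\]
and assume that $\tau<1$. Theorem~\ref{thm:parameters}(a) provides $\tau\le C\Lambda\sqrt n\,u$. Theorem~\ref{thm:parameters}(b) provides $\tau\le(1+\varepsilon)\sqrt n\,u/2$, which is within a factor $1+\varepsilon$ of the value for ideal SR.

The Azuma--Hoeffding inequality would charge every operation for the rare large errors. We therefore work with second moments, as in~\cite{variance}.

\begin{lemma}\label{lem:recurrence}
Let $e_0=0$ and $e_k=d_k+\xi_k$, for $1\le k\le n$, be random vectors. Suppose that $e_{k-1}$ and $d_k$ are measurable with respect to a $\sigma$-field $\HH_k$, that $|d_k|\le|e_{k-1}|$, and that for a constant $X\ge0$,
\[
|\EE(\xi_k\mid\HH_k)|\le\beta(X+|e_{k-1}|),\qquad
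\EE(|\xi_k|^2\mid\HH_k)\le\sigma^2(X+|e_{k-1}|)^2.
\]
Then $\|e_k\|\le X\tau/(1-\tau)$ for all $k\le n$.
\end{lemma}

\begin{proof}
The number $E=\max_k\|e_k\|$ is finite by induction. Put $\sigma'=\sigma(X+E)$ and $\beta'=\beta(X+E)$. Expanding the square and using the Cauchy--Schwarz inequality gives
\[
\|e_k\|^2\le\|e_{k-1}\|^2+2\beta'\|e_{k-1}\|+\sigma'^2\le(\|e_{k-1}\|+\beta')^2+\sigma'^2.
\]
By induction, $\|e_k\|\le\sqrt k\,\sigma'+k\beta'$. Hence $E\le\tau(X+E)$.
\end{proof}

\subsection{Summation and inner products}

Consider a fixed sequence of operations, each rounded with $R$. Let $\delta_k$ be the relative error of operation $k$, with $\delta_k=0$ if its exact result is zero.

\begin{theorem}\label{thm:multilinear}
Suppose that $y=\sum_ic_i$ is computed as $\widehat y=\sum_ic_i\prod_{k\in I_i}(1+\delta_k)$, where the $c_i$ are constants and each $I_i$ is a fixed set of at most $n$ operations. For $0<\lambda<1$, with probability at least $1-\lambda$,
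\begin{equation}\label{eq:multilinear}
|\widehat y-y|\le\frac{\tau}{(1-\tau)\sqrt\lambda}\sum_i|c_i|.
\end{equation}
If $\omega\le1/2$, then for every fixed set $I$ of at most $n$ operations and fixed signs $\rho_k=\pm1$, with probability at least $1-\lambda$,
\begin{equation}\label{eq:tails}
\Bigl|\ln\prod_{k\in I}(1+\delta_k)^{\rho_k}\Bigr|
\le\sigma\sqrt{8n\ln(2/\lambda)}+3\omega\ln(2/\lambda)+n(\beta+\sigma^2).
\end{equation}
\end{theorem}

\begin{proof}
Given the earlier random words, $\delta_k$ has mean at most $\beta$ in magnitude and second moment at most $\sigma^2$. Fix $i$, and renumber the operations of $I_i$ in order of execution. The quantities $e_k=\prod_{l\le k}(1+\delta_l)-1$ satisfy $e_k=e_{k-1}+(1+e_{k-1})\delta_k$. Lemma~\ref{lem:recurrence} with $X=1$ gives $\|e_k\|\le\tau/(1-\tau)$. The triangle inequality for $\|\cdot\|$ and~\eqref{eq:markov} now yield~\eqref{eq:multilinear}.

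For $|\delta|\le1/2$ we have $|\ln(1+\delta)-\delta|\le\delta^2$ and $|\ln(1+\delta)|\le2|\delta|$. The conditional mean of $\rho_k\ln(1+\delta_k)$ is therefore at most $\beta+\sigma^2$ in magnitude. After subtracting these means, apply Lemma~\ref{lem:mart} with $\nu=4n\sigma^2$ and $d=4\omega$.
\end{proof}

The bound~\eqref{eq:multilinear} covers sums and inner products of length $n$ in any order, and Horner's algorithm up to degree $n/2$. Products of the form in~\eqref{eq:tails} are the basis of the backward error analysis of triangular systems and matrix factorizations in~\cite{chm}.

\subsection{Nonexpansive iterations}

\begin{theorem}\label{thm:iteration}
Let $\Phi_1,\dots,\Phi_n:\RR^d\to\RR^d$ be $1$-Lipschitz. Let $x_k=\Phi_k(x_{k-1})$ and $\widehat x_k=R(\Phi_k(\widehat x_{k-1}))$, where $\widehat x_0=x_0$, each $\Phi_k$ is evaluated exactly, and $R$ acts componentwise. With probability at least $1-\lambda$,
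\[
|\widehat x_n-x_n|\le\frac{\tau}{(1-\tau)\sqrt\lambda}\max_{k\le n}|x_k|.
\]
\end{theorem}

\begin{proof}
Put $e_k=\widehat x_k-x_k$, $d_k=\Phi_k(\widehat x_{k-1})-\Phi_k(x_{k-1})$, and $X=\max_k|x_k|$. Then $|d_k|\le|e_{k-1}|$, and $e_k-d_k$ is the error of rounding a vector of norm at most $X+|e_{k-1}|$. Apply Lemma~\ref{lem:recurrence} and~\eqref{eq:markov}.
\end{proof}

This includes the parameter update of gradient descent on a convex function with $\gamma$-Lipschitz gradient, for step sizes at most $2/\gamma$. The proof also allows all $d$ components to share one random word per step.

\section{Lower bounds}\label{sec:lower}

A small bias requires many different means of $K$ candidates. A small variance limits the number of ways in which the candidates can be chosen. We first quantify this conflict and then apply it to rounding modes and to accumulators.

\subsection{Counting candidates}

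Let $\NN(\rho,J)$ be the number of multisets of $K$ positive integers, each at most $J$, whose squares sum to at most $K\rho^2$. We allow $J=\infty$. The first estimate below is an elementary form of the Hardy--Ramanujan estimate for partitions into squares~\cite{hr}.

\begin{lemma}\label{lem:count}
For $\rho>0$ and every positive integer $J$,
\begin{align}
\NN(\rho,\infty)&\le\exp\bigl(4(K\rho^2)^{1/3}\bigr),\label{eq:count1}\\
\NN(\rho,\infty)&\le\bigl(e^2(1+\rho/K)\bigr)^K,\label{eq:count2}\\
\NN(\rho,J)&\le\bigl(e^3(1+K\rho^2/J^3)\bigr)^J.\label{eq:count3}
\end{align}
\end{lemma}

\begin{proof}
Let $S=K\rho^2$. For $t>0$ we have $\NN(\rho,\infty)\le e^{tS}\prod_{j\ge1}(1-e^{-tj^2})^{-1}$. The logarithm of the product is
\[
\sum_{m\ge1}\frac1m\sum_{j\ge1}e^{-tmj^2}\le\sum_{m\ge1}\frac1{2m}\sqrt{\frac\pi{tm}}\le\frac3{\sqrt t}.
\]
Taking $t=S^{-2/3}$ proves~\eqref{eq:count1}.

Next, sort a multiset as $j_1\le\dots\le j_K$. By the Cauchy--Schwarz inequality, the distinct positive integers $j_i+i-1$ sum to at most $K\rho+K^2$. There are at most $(K\rho+K^2)^K/K!$ ordered $K$-tuples of positive integers with such a sum, and each multiset accounts for $K!$ of them. Since $K!\ge(K/e)^K$, we obtain~\eqref{eq:count2}.

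Finally, describe a multiset by its multiplicities $(m_1,\dots,m_J)$. The disjoint unit cubes $\prod_j[m_j,m_j+1)$ lie in the simplex $\{x\ge0:\sum_jj^2x_j\le S+J^3\}$. Its volume is $(S+J^3)^J/(J!)^3$, which gives~\eqref{eq:count3}.
\end{proof}

The next lemma makes no assumption on the spacing of the available points. In particular, they may form clusters.

\begin{lemma}\label{lem:cover}
Let $\Gamma\subset\RR$ have at most $M$ elements, let $0<\sigma_0\le1$, and let $\sigma_0\le\omega_0\le\infty$. Let $Z$ be the set of $z\in[0,4]$ for which there are $y_1,\dots,y_K\in\Gamma$ with
\[
\Bigl|\frac1K\sum_by_b-z\Bigr|\le\frac{\sigma_0}{\sqrt n},\qquad
\frac1K\sum_b(y_b-z)^2\le\sigma_0^2,\qquad
\max_b|y_b-z|\le\omega_0.
\]
If $|Z|\ge1/10$, then
\begin{equation}\label{eq:cover}
\NN(160M\sigma_0,\,160M\omega_0)\ge\sqrt n/200
\qquad\text{and}\qquad
\sigma_0\ge c\Lambda/M.
\end{equation}
\end{lemma}

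\begin{proof}
Let $\eta=1/(80M)$. Call a real number \emph{crowded} if, for some $j\ge1$, the open interval of radius $j\eta$ around it contains at least $j$ points of $\Gamma$. The crowded numbers form an open set. Any compact subset of it is covered by finitely many such intervals, and in a minimal subcover no point lies in more than two of them. Their total length is at most $4M\eta$. Thus the crowded set has measure at most $1/20$.

Split $[0,4]$ into at most $5/\sigma_0$ cells of length at most $\sigma_0$. Consider a cell with an uncrowded point $z_0$, and rank the elements of $\Gamma$ by their distance from $z_0$. The element of rank $j$ is at distance at least $j\eta$.

If $z\in Z$ lies in this cell, its points $y_b$ have root mean square distance at most $2\sigma_0$ from $z_0$, and maximum distance at most $2\omega_0$. Their ranks therefore form one of $\NN=\NN(2\sigma_0/\eta,2\omega_0/\eta)$ multisets. Each multiset determines the mean of the $y_b$, and so confines $z$ to an interval of length $2\sigma_0/\sqrt n$. Consequently,
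\[
\frac1{10}\le|Z|\le\frac1{20}+\frac{10\,\NN}{\sqrt n},
\]
which is the first claim.

For the second, we show that $\rho=160M\sigma_0$ is at least $c\Lambda$. Since $\NN>0$, we have $\rho\ge1$. This suffices if $n\le200^4$, because $\Lambda\le1+\sqrt n\ln n$. Otherwise $\NN\ge n^{1/4}$, and~\eqref{eq:count1} gives
\[
\rho\ge\tfrac1{64}\sqrt{\ln^3n/K}.
\]
By~\eqref{eq:Lambda-facts}, this settles the case $K\ge\ln n$. If $K<\ln n$, it gives $\rho\ge K/64$. Then~\eqref{eq:count2} yields $65e^2\rho/K\ge n^{1/(2K)}/200$, and we conclude because $\Lambda=1+Kn^{1/(2K)}$.
\end{proof}

\subsection{Rounding modes}

\begin{theorem}\label{thm:lower-mode}
Let an $r$-bit rounding mode into a format of size at most $M$ have profile $(\beta,\sigma,\omega)$ with $\omega\le1/2$. Then
\[
\sigma+\sqrt n\,\beta\ge c\min\{1,\Lambda/M\}.
\]
If, for some $A\ge1$, we have $M\le A/u$ and $\sigma+\sqrt n\,\beta\le Au\le1/2$, then
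\[
r\ge3\log_2\ln n-C_A.
\]
If in addition $\omega\le wu$, where $1\le w\le\ln n$, then
\[
r\ge3\log_2w+c_A(\ln n)/w-C_A.
\]
\end{theorem}

\begin{proof}
The candidates for $x\in[1,2]$ lie in $\Gamma=\G\cap[\frac12,4)$. Put $\sigma_0=2(\sigma+\sqrt n\,\beta)$, which is positive because $\Gamma$ is finite. If $\sigma_0>1$, the first claim is immediate. Otherwise Lemma~\ref{lem:cover} applies with $\omega_0=\infty$ and $Z\supset[1,2]$.

For the second claim, apply the lemma with $\sigma_0=2Au$. This gives $\Lambda\le CA^2$, and so $K\ge c_A\ln^3n$ by~\eqref{eq:Lambda-facts}.

For the third, also take $\omega_0=2Awu$. With $\rho=320A^2$ and $J=\lceil\rho w\rceil$, the bounds~\eqref{eq:cover} and~\eqref{eq:count3} give
\[
e^3(1+K\rho^2/J^3)\ge n^{1/(2J)}/200.
\]
Since $K\ge c_Aw^3$, the left-hand side is at most $C_AK/w^3$. Taking logarithms finishes the proof.
\end{proof}

\begin{remark}
The last claim matches Theorem~\ref{thm:parameters}(c) up to the values of the constants. It shows that the rare large errors of tagged SR are necessary: with worst-case error $\OO(u)$, the number of random bits remains of order $\log n$.
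\end{remark}

\subsection{Recursive summation with feedback}

Theorem~\ref{thm:lower-mode} concerns a single operation. It does not exclude a device whose biases at different steps cancel. We now exclude this when the addends may depend on the state, as they do in parameter updates and in time stepping.

A \emph{feedback input} for an accumulator is a sequence of functions $f_k:\Sigma\to\RR$, which generates the addends $a_k=f_k(x_{k-1})$. The sum $s_k$ is the exact sum of the addends actually generated. We require $f_k(x)\in I_k(x)$, for either of two choices of intervals. Each choice comes with a threshold $\theta$.
\begin{itemize}
\item \emph{Bounded inputs:} $I_k(x)=[1-v(x),\,2-v(x)]$, so that $\widehat s_{k-1}+a_k\in[1,2]$. Here $\theta=1/\ln^3n$.
\item \emph{Nonnegative inputs:} $I_1=[1,2]$ and $I_k=[0,1/n]$ for $k\ge2$, so that $s_k\in[1,3]$ and the sum has condition number one. Here $\theta=1/n$.
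\end{itemize}
For either class, define
\[
\Err=\sup_{f_1,\dots,f_n}\ \max_{k\le n}\ \EE|\widehat s_k-s_k|.
\]

\begin{theorem}\label{thm:lower-acc}
For either class of inputs, every $r$-bit accumulator of size at most $M$ satisfies
\[
\Err\ge c\min\bigl\{\theta,\ \Lambda\sqrt n/M\bigr\}.
\]
\end{theorem}

\begin{proof}
Some $a_1\in[1,2]$ is at distance at least $1/(4M)$ from the value of every state, so $\Err\ge1/(4M)$. This proves the theorem for bounded $n$. We may therefore assume that $n>16$, $n>4\ln^3n$, and $\Err\le\theta/256$.

The plan is to give the states new values for which all biases have the same sign, and hence cannot cancel. A typical step must then have small bias and small variance, and Lemma~\ref{lem:cover} applies to the new values.

\emph{Step 1: new values.} Let $\Sigma_k$ be the set of states that can occur at time $k$ under inputs of the given class. Put $V_n=v$ on $\Sigma_n$ and
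\begin{equation}\label{eq:bellman}
V_{k-1}(x)=\sup_{a\in I_k(x)}\Bigl\{\frac1K\sum_bV_k\bigl(F_k(x,a,b)\bigr)-a\Bigr\},\qquad x\in\Sigma_{k-1}.
\end{equation}
We claim that $V_k$ is finite and can be nearly attained. That is, for every $\varepsilon>0$ there are $f_{k+1},\dots,f_n$ for which the expectation of $\widehat s_n-a_{k+1}-\dots-a_n$, starting from any $x\in\Sigma_k$, is within $\varepsilon$ of $V_k(x)$.

The claim is trivial for $k=n$. Assume it for $k$, and let $x\in\Sigma_{k-1}$. Some input reaches $x$ along a sequence of words of probability $K^{1-k}$, with some exact sum $s$. Continue with any $a\in I_k(x)$ and then with the functions given by the claim. The definition of $\Err$ shows that the expression in braces is at most $s+K^{k-1}\Err+\varepsilon$. The supremum is therefore finite, and choosing $f_k(x)$ to nearly attain it proves the claim for $k-1$.

Put $e_k=\widehat s_k-s_k$ and $Y_k=V_k(x_k)-s_k$. Any $f_1,\dots,f_k$ can be continued so that the conditional mean of $e_n$, given the first $k$ steps, is within $\varepsilon$ of $Y_k$. By Jensen's inequality, every input satisfies
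\begin{equation}\label{eq:Y}
\EE|e_k|\le\Err,\qquad\EE|Y_k|\le\Err,\qquad0\le k\le n.
\end{equation}

\emph{Step 2: total bias.} From now on let $a_k=\min I_k(x_{k-1})+U_k|I_k(x_{k-1})|$, where the $U_k$ are independent and uniform on $[0,1]$. For each fixed $(U_1,\dots,U_n)$ this is a feedback input, so~\eqref{eq:Y} still holds. Define
\[
z_k=V_{k-1}(x_{k-1})+a_k,\qquad
y_{k,b}=V_k\bigl(F_k(x_{k-1},a_k,b)\bigr),\qquad
\bar y_k=\frac1K\sum_by_{k,b}.
\]
Let $g_k=z_k-\bar y_k$ and $\Delta_k=y_{k,b_k}-\bar y_k$. Then $g_k\ge0$ by~\eqref{eq:bellman}, and $Y_k-Y_{k-1}=\Delta_k-g_k$. Given $U_1,\dots,U_k$ and $b_1,\dots,b_{k-1}$, the integrable variable $Y_k-Y_{k-1}$ has mean $-g_k$. Hence $\MM_k=\Delta_1+\dots+\Delta_k$ is a martingale, and~\eqref{eq:Y} gives
\begin{equation}\label{eq:totalbias}
\sum_{k=1}^n\EE g_k\le2\Err,\qquad\EE|\MM_k|\le4\Err.
\end{equation}

\emph{Step 3: total variance.} We use a convexity argument in the style of Burkholder~\cite{burkholder}. Let $t=64\Err$, and let $\psi(x)=x^2$ for $|x|\le2t$ and $\psi(x)=4t|x|-4t^2$ otherwise. This function is convex, has bounded derivative, and satisfies $\psi(x)\le4t|x|$. Moreover,
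\[
\psi(x+d)-\psi(x)-\psi'(x)d\ge\min\{d^2,t^2\}\,\mathbf 1_{|x|\le t}.
\]
Indeed, the left-hand side is nonnegative, equals $d^2$ when $|x|,|d|\le t$, and does not decrease as $d$ moves away from zero. Put $\nu_k=K^{-1}\sum_b\min\{(y_{k,b}-\bar y_k)^2,t^2\}$. Taking $x=\MM_{k-1}$ and $d=\Delta_k$, and summing expectations, we obtain
\begin{equation}\label{eq:totalvar}
\sum_{k=1}^n\EE\bigl(\nu_k\mathbf 1_{|\MM_{k-1}|\le t}\bigr)\le\EE\psi(\MM_n)\le16t\Err=t^2/4.
\end{equation}

\emph{Step 4: a typical step.} Let $\zeta=2t/\sqrt n=128\Err/\sqrt n$. Call a state \emph{inner} if its value lies in $[\frac12,4)$. If $x_k$ is not inner, then $|e_k-e_{k-1}|\ge1/2$ for bounded inputs and $|e_k|\ge1/2$ for nonnegative inputs. Thus $x_k$ fails to be inner with probability at most $4\Err$. Let $G_k$ be the event that
\begin{enumerate}
\item[(i)] $\nu_k\le\zeta^2$ and $g_k\le\zeta/\sqrt n$;
\item[(ii)] $|Y_{k-1}|+|e_{k-1}|\le\theta$;
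\item[(iii)] $F_k(x_{k-1},a_k,b)$ is inner for all $b$ if $K\le\ln^3n$, and for at least half of the $b$ if $K>\ln^3n$.
\end{enumerate}
Average over $k=1,\dots,n$ and use Markov's inequality. By~\eqref{eq:totalbias} and~\eqref{eq:totalvar}, condition (i) fails with probability at most $\frac1{16}+\frac1{16}+\frac1{64}$, where the first term accounts for $|\MM_{k-1}|>t$. By~\eqref{eq:Y}, condition (ii) fails with probability at most $\frac1{128}$. Condition (iii) fails with probability at most $4\Err\ln^3n\le\frac1{64}$ in the first case and $8\Err\le\frac1{32}$ in the second. We can therefore fix $k$ with $\PP(G_k)\ge1/2$.

\emph{Step 5: the target $z_k$ is spread out.} We have
\[
z_k=s_k+Y_{k-1}=(\widehat s_{k-1}+a_k)+Y_{k-1}-e_{k-1}.
\]
Thus (ii) implies $z_k\in[0,4]$. We claim that every Borel set $Z$ satisfies
\begin{equation}\label{eq:density}
\PP(z_k\in Z,\ |Y_{k-1}|\le\theta)\le3|Z|.
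\end{equation}
Condition on the first $k-1$ steps. For bounded inputs, or if $k=1$, the variable $z_k$ is uniform on an interval of length one, and~\eqref{eq:density} follows. In the remaining case, when $|Y_{k-1}|\le1/n$, the conditional density of $z_k$ at $z$ is at most $n\mathbf 1_{z-2/n\le s_{k-1}\le z+1/n}$. The sum $s_{k-1}$ has density at most one, because it contains the independent uniform term $a_1$. Averaging proves~\eqref{eq:density}. In particular, any fixed Borel set that contains $z_k$ on $G_k$ has measure at least $1/6$.

\emph{Step 6: conclusion.} Let $\Gamma$ be the image under $V_k$ of the inner states of $\Sigma_k$. It has at most $M$ elements.

Suppose that $K\le\ln^3n$. On $G_k$ we have $\nu_k\le4t^2/n<t^2/K$, so none of the terms of $\nu_k$ is truncated. All the $y_{k,b}$ then lie in $\Gamma$, their mean is within $\zeta/\sqrt n$ of $z_k$, and their mean square distance from $z_k$ is $\nu_k+g_k^2\le4\zeta^2$. Hence $z_k$ belongs to the set $Z$ of Lemma~\ref{lem:cover} with $\sigma_0=2\zeta\le1$ and $\omega_0=\infty$. Step 5 gives $|Z|\ge1/6$, and the lemma gives $2\zeta\ge c\Lambda/M$.

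Suppose instead that $K>\ln^3n$, so that $\Lambda\le3$. Since $2\zeta<t$, condition (i) implies $|y_{k,b}-\bar y_k|\le2\zeta$ for at least three quarters of the $b$. By (iii), one of these $y_{k,b}$ lies in $\Gamma$. On $G_k$, therefore, $z_k$ is within $3\zeta$ of $\Gamma$, and Step 5 gives $6\zeta M\ge1/6$.

In both cases $\Err=\zeta\sqrt n/128\ge c\Lambda\sqrt n/M$.
\end{proof}

\subsection{Faithful rounding}

An addition rule $F:\G\times\RR\times\{1,\dots,K\}\to\G$ is \emph{faithful} if $F(x,a,b)=x+a$ whenever $x+a\in\G$, and if no element of $\G$ ever lies strictly between $F(x,a,b)$ and $x+a$. The rule may otherwise depend on $x$ and $a$ in any way, so it may use bits derived from these operands. For faithful rules, fixed data already force the term $2^{-r}nu$.

\begin{theorem}\label{thm:faithful}
Let $\G$ be a format of size at most $M$ that contains $0$, $1$, and $4$. Let $\widehat s_0=0$ and $\widehat s_k=F(\widehat s_{k-1},a_k,b_k)$, with the same faithful rule $F$ at every step. If $K\le n\le KM$, there are fixed positive addends $a_1,\dots,a_{2n+1}$, with $s_1,\dots,s_{2n+1}\in[1,3]$, such that
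\[
\max_{k\le2n+1}\EE|\widehat s_k-s_k|\ge\frac{n}{16KM}.
\]
\end{theorem}

\begin{proof}
Let $1=y_0<\dots<y_m=4$ be the elements of $\G\cap[1,4]$, so that $m\le M$. Choose $i$ to minimize $y_i-i/M$. Then $y_i\le2$, and $y_{i+j}\ge y_i+j/M$ whenever $0\le j\le m-i$. Take $a_1=y_i$, which is stored exactly, and let all later addends equal $a=1/(4KM)$. By faithfulness, the computed sums never decrease.

Call $y\in\G$ \emph{absorbing} if $F(y,a,b)=y$ for all $b$. For each $y$ choose a word $b(y)$, requiring $F(y,a,b(y))>y$ if $y$ is not absorbing. The number of steps $k=2,\dots,n+1$ with $b_k=b(\widehat s_{k-1})$ is binomial with parameters $n$ and $1/K$. Its median is at least $\lfloor n/K\rfloor$~\cite{kb}, so it is at least $n/(2K)$ with probability at least $1/2$.

Suppose that this event occurs, and write $e_k=\widehat s_k-s_k$. If $\widehat s_{n+1}$ is absorbing, then $e_{2n+1}=e_{n+1}-na$. Otherwise none of $\widehat s_1,\dots,\widehat s_n$ was absorbing, and the sum has moved up at least $n/(2K)$ times. It has then advanced by at least $\min\{2,n/(2KM)\}=2na$, so $e_{n+1}\ge na$. In both cases $|e_{n+1}|+|e_{2n+1}|\ge na$. Hence one of these two errors has mean magnitude at least $na/4$.
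\end{proof}

When $M=\OO(1/u)$ and $\sqrt n\,u$ is small, an error of order $\sqrt n\,u$ therefore requires $r\ge\frac12\log_2n-\OO(1)$. If $n<K$, this inequality is automatic. If $n>KM$, a shorter sum already has an error bounded below by a constant.

\section{Recursive summation with one random bit}\label{sec:onebit}

Theorem~\ref{thm:lower-acc} uses addends that react to the state. When the addends are fixed in advance, the state itself can serve as a source of randomness.

We rely on a classical observation~\cite{ky}. If $\PP(g=i)=2^{-i-1}$ for $i\ge0$, then binary digit number $g+1$ of $q\in[0,1)$ has mean $q$. The length of the current run of heads in a sequence of coin tosses has nearly this distribution. Storing that length in a separate field would take a growing number of bits. We avoid this cost by making the significand coarser during long runs, which are rare.

\begin{definition}[Run-length accumulator]
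A state is a triple $(h,g,j)$ with value $jh$. Here $h$ is a power of two, $g\in\{0,\dots,p\}$, and $j$ is a multiple of $(g+1)^2$ with $|j|\le2^{p+1}$. There is also an initial state $(0,0,0)$, which zero addends leave unchanged. Otherwise, $a$ is added as follows.
\begin{enumerate}
\item Let $z=jh+a$, and let $h'$ be the least power of two with $h'\ge h$ and $|z|<2^ph'$.
\item Let $q_1,q_2,\dots$ be the binary digits of the fractional part of $z/h'$, and put $t=\lfloor z/h'\rfloor+q_{g+1}$.
\item Let $g'=\min\{g+1,p\}$, and let $j'$ be the multiple of $(g'+1)^2$ nearest to $t$, with ties broken downward.
\item Toss one fair coin. Move to $(h',g',j')$ on heads and to $(h',0,2t-j')$ on tails.
\end{enumerate}
\end{definition}

Both outcomes are valid states, since $|j'-t|\le|t|\le2^p$. For each $h$ there are at most
\[
\sum_{g=0}^p\bigl(2^{p+2}/(g+1)^2+1\bigr)\le2^{p+3}
\]
states. Apart from the exponent, a state thus takes three more bits than an element of $\F$. A value in $[\frac12,4)$ requires $h\ge2^{-p-2}$, and each such $h$ provides at most $7/h$ states with such a value. The size is therefore $\OO(1/u)$.

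\begin{theorem}\label{thm:onebit}
Let $a_1,\dots,a_n$ be fixed real numbers, and let $0<\lambda<1$. If $C\sqrt{n/\lambda}\,u\le1$, then with probability at least $1-\lambda$ the run-length accumulator satisfies
\[
\max_{k\le n}|\widehat s_k-s_k|\le C\sqrt{n/\lambda}\;u\,\max_{k\le n}|s_k|.
\]
\end{theorem}

\begin{proof}
We may assume that $a_1\ne0$. Let $(h_k,g_k,j_k)$ be the state after step $k$, let $z_k$ and $t_k$ be the quantities computed in that step, and put $e_k=\widehat s_k-s_k$. Then
\[
e_k-e_{k-1}=h_k(\Delta_k+\xi_k),\qquad\Delta_k=j_k-t_k,\qquad\xi_k=t_k-z_k/h_k\in[-1,1].
\]
The variable $g_k$ is the length of the current run of heads, capped at $p$. It depends only on the coins, and $\PP(g_k\ge i)\le2^{-i}$. Given the earlier coins, $h_k$ is fixed and $\Delta_k$ has mean zero. Also $|\Delta_k|\le(g_{k-1}+2)^2/2$, so $\|\Delta_k\|=\OO(1)$.

We next control the $\xi_k$. For a fixed power of two $h$, let $\varphi_k^h$ be the fractional part of $a_k/h$, and put
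\[
\xi_k^h=(\text{digit number }g_{k-1}+1\text{ of }\varphi_k^h)-\varphi_k^h,
\qquad Z_h=\max_{m\le n}\Bigl|\sum_{k\le m}\xi_k^h\Bigr|.
\]
If $h_{k-1}=h_k=h$, then $z_k/h-a_k/h$ is an integer, and so $\xi_k=\xi_k^h$.

Let $\kappa=\min\{k-1,p\}$. We have $\PP(g_{k-1}=i)=2^{-i-1}$ for $i<\kappa$ and $\PP(g_{k-1}=\kappa)=2^{-\kappa}$. Since $\varphi_k^h$ is not random, it follows that $|\EE\xi_k^h|\le2^{-\kappa}$. These bounds sum to at most $2+n2^{-p}\le3\sqrt n$.

For the fluctuations we use a standard decomposition into martingales~\cite{mcleish}. With $b_1,b_2,\dots$ denoting the coins,
\[
\xi_k^h-\EE\xi_k^h=\sum_{i=1}^{k-1}D_{k,i},\qquad
D_{k,i}=\EE(\xi_k^h\mid b_1,\dots,b_{k-i})-\EE(\xi_k^h\mid b_1,\dots,b_{k-i-1}).
\]
Changing $b_{k-i}$ can affect $\xi_k^h$ only if the next $i-1$ coins are all heads, and the change is then at most one. Hence $|D_{k,i}|\le2^{-i}$. For fixed $i$, the $D_{k,i}$ are martingale differences in $k$. Doob's inequality gives
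\[
\|Z_h\|\le3\sqrt n+\sum_{i\ge1}2\sqrt n\,2^{-i}=5\sqrt n.
\]

Let $X=\max_k|s_k|$, and let $H$ be the least power of two with $2^pH>2X$, so that $H\le2uX$. Define
\[
Z=\max_{m\le n}\Bigl|\sum_{k\le m}h_k\Delta_k\mathbf 1_{h_k\le H}\Bigr|+2H+2\sum_{h\le H}hZ_h,
\]
where $h$ ranges over powers of two. Doob's inequality and the preceding estimates give $\|Z\|\le C\sqrt n\,uX$.

We claim that $|e_m|\le Z$ whenever $h_m\le H$. The sequence $h_k$ is nondecreasing. The steps $k\le m$ at which it increases have distinct values of $h_k$, so they contribute at most $2H$ to $|\sum_{k\le m}h_k\xi_k|$. For each $h$, the steps with $h_{k-1}=h_k=h$ are consecutive, so they contribute at most $2hZ_h$. This proves the claim.

By~\eqref{eq:markov}, with probability at least $1-\lambda$ we have $Z\le C\sqrt{n/\lambda}\,uX\le X$. On this event, $h_{k-1}\le H$ implies $|z_k|\le X+|e_{k-1}|\le2X<2^pH$, and hence $h_k\le H$. By induction, $|e_k|\le Z$ for all $k\le n$.
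\end{proof}

\begin{remark}
For an inner product of fixed vectors, the products can first be rounded to nearest. This adds only $\OO(u)$ times the sum of their magnitudes to the error. One random bit per term thus suffices for both problems analyzed in~\cite{source}.
\end{remark}

\section{Bound analysis}\label{sec:analysis}

The upper and lower bounds determine the minimax error of summation with feedback.

\begin{corollary}\label{cor:minimax}
Fix either class of feedback inputs, with its threshold $\theta$, and let $A\ge5$. Let $\Err^*$ be the infimum of $\Err$ over all $r$-bit accumulators of size at most $A/u$. If $\Lambda\sqrt n\,u\le c\theta$, then
\[
\frac cA\,\Lambda\sqrt n\,u\le\Err^*\le C\,\Lambda\sqrt n\,u.
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower-acc}. For the upper bound, use the mode of Theorem~\ref{thm:parameters}(a), for which $\tau\le C\Lambda\sqrt n\,u\le1/2$. Put $e_k=\widehat s_k-s_k$. In both classes, the number rounded at step $k$ has magnitude at most $3+|e_{k-1}|$. Lemma~\ref{lem:recurrence} with $d_k=e_{k-1}$ and $X=3$ gives $\|e_k\|\le6\tau$.
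\end{proof}

For fixed $A$, and under the hypothesis of the corollary, there are three regimes.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|}
\hline
Random bits per operation & Order of the minimax error\\
\hline
$r\le\log_2\ln n$ & $2^r\,n^{1/2+2^{-r-1}}\,u$\\
$\log_2\ln n\le r\le3\log_2\ln n$ & $2^{-r/2}(\ln n)^{3/2}\sqrt n\,u$\\
$r\ge3\log_2\ln n$ & $\sqrt n\,u$\\
\hline
\end{tabular}
\end{center}
One, two, and three random bits give errors of order $n^{3/4}u$, $n^{5/8}u$, and $n^{9/16}u$, respectively. With any fixed number of bits, faithful rounding has an error of order $nu$ in the range of Theorem~\ref{thm:faithful}.

\begin{remark}
The savings concern random bits only. Tagged SR still reads the trailing digits whose bias it removes. Its constants are large and have not been optimized, so we make no claim about hardware cost. The simple rule~\eqref{eq:example} involves no large constants, and within a binade it already halves the number of random bits needed for a given bias.
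\end{remark}

\section{Conclusions}

We have determined how many random bits per operation are needed for an error of order $\sqrt n\,u$, when storage may grow by a constant number of bits and $\sqrt n\,u\ln^3n$ is small. For faithful, time-independent rules, the $\frac12\log_2n$ bits proposed in~\cite{source} are necessary up to an additive constant. For general rounding modes, and for summation with state-dependent addends, the answer is $3\log_2\ln n+\OO(1)$, and tagged SR attains it. For sums of data fixed in advance, a special-purpose accumulator needs one bit.

Two questions remain. We do not know whether a rounding mode, which sees only the exact result of each addition, can attain the $\OO(\sqrt n\,u)$ bound with $\OO(1)$ random bits for recursive summation of all fixed real data. It would also be useful to find the best tagged formats for the small values of $p$ and $r$ used in practice.

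\end{document}
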